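\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\slcsG}{\texttt{SLCS}$_{\gamma}$}
\newcommand{\slcsE}{\texttt{SLCS}$_{\eta}$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\Log}{\mathsf{L}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\sees}{\triangleright}

\begin{document}
\title{McKinsey--Tarski Theorems for \slcsE{} and \slcsG{} with Arbitrary Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{McKinsey--Tarski Theorems for \slcsE{} and \slcsG}
\institute{}
\maketitle

\begin{abstract}
By the McKinsey--Tarski theorem, the modal laws of closure in Euclidean space are exactly those of all topological spaces. We prove counterparts of this theorem for the two reachability logics of polyhedral model checking, \slcsG{} and its weak variant \slcsE. Proposition letters may denote arbitrary sets, and reachability is the only modality. For each logic we give a finite axiom system that is decidable and sound for all spaces. The system for \slcsE{} is complete for $\R^n$, and for $[0,1]^n$, iff $n\geq 2$, and Borel valuations suffice. The system for \slcsG{} is complete for these spaces iff $n\geq 3$; this proof uses the axiom of choice. More generally, a connected polyhedron has the \slcsE-logic of all spaces iff it has dimension at least two, and the \slcsG-logic of all spaces iff all its maximal simplexes have dimension at least three. We also show that every connected polyhedral model, of any dimension, is weakly simplicial bisimilar to a Borel model on the unit square. Both completeness theorems fail on cubes if valuations are required to be polyhedral.
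\end{abstract}

\section{Introduction and Related Work}\label{sec:intro}

A basic question about a spatial logic is which of its formulas are laws of ordinary space. For the modal logic of closure, McKinsey and Tarski~\cite{McKT44} answered it: the formulas valid in $\R^n$, for any $n\geq1$, are those valid in all topological spaces, and they are axiomatised by \textsf{S4}. Every consistent specification can therefore be met in one fixed Euclidean space.

Spatial model checking~\cite{Ci+16} relies on a further primitive, \emph{conditional reachability}. In the logic \slcsG{} of~\cite{Be+22}, the formula $\gamma(\Phi,\Psi)$ asks for a path that leads to a $\Psi$-point through intermediate $\Phi$-points. Bezhanishvili et al.~\cite{Be+24} introduced the weaker logic \slcsE, whose modality $\eta$ also demands $\Phi$ at the start of the path. They characterised it on polyhedral models by \emph{weak simplicial bisimilarity}, and a minimisation procedure followed in~\cite{Be+24b}. The two modalities and the bisimilarity are defined by quantifying over all topological paths. They make sense in every space, so one can ask the McKinsey--Tarski question for them.

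The completeness theorems available so far concern classes of spaces. The logic of $\gamma$ over the class of all polyhedral models is axiomatised in~\cite{Be+24c}. The work closest to ours is that of Gagarin and Fern\'andez-Duque~\cite{GFD26}. They allow arbitrary valuations, axiomatise $\gamma$ together with closure over all topological spaces, and prove decidability and completeness for the class of metric spaces. Their countermodels are tree-like spaces that depend on the formula. We are not aware of an earlier completeness theorem for either modality over a fixed Euclidean space. Other languages that speak about connectedness are known to be sensitive to the Euclidean setting, and several are undecidable there~\cite{KNPZ13}.

The difficulty with a fixed space is that its paths are given in advance. We must colour every point, provide each point with the paths it requires, and ensure that none of the remaining paths witnesses a formula that should be false. The required paths themselves cause trouble, since infinitely many short pieces of them can be concatenated into a path converging to a point of the wrong colour.

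In this paper we prove a McKinsey--Tarski theorem for each logic and find the exact dimension at which it starts to hold. For arbitrary valuations, and with reachability as the only modality, we obtain the following.
\begin{itemize}
\item A finite system $\Log_\eta$ axiomatises \slcsE{} over every path-connected Hausdorff space that has an open subset homeomorphic to $\R^n$ for some $n\geq 2$. Borel valuations suffice (Theorem~\ref{thm:eta}).
\item A finite system $\Log_\gamma$ axiomatises \slcsG{} over every non-empty locally finite simplicial complex whose maximal simplexes all have dimension at least three. This includes $\R^3$ and $[0,1]^3$ (Theorem~\ref{thm:gamma}).
\item For connected polyhedra these conditions on dimension are also necessary (Corollary~\ref{cor:class}).
\end{itemize}
So the small difference between $\eta$ and $\gamma$ is worth exactly one dimension. The valuations we construct are in general not polyhedral, and Example~\ref{ex:ring} shows that this cannot be avoided.

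Our axioms for $\gamma$ are, apart from the form of (A4), essentially the $\Box$-free axioms of~\cite{GFD26}. Our frames and realisations are adapted from the flanked frames and path-morphisms of that paper. The main new ingredients are two realisation theorems. The first is an explicit planar construction with densely many $\sin(1/x)$ singularities. The second is a transfinite construction of nested linear subspaces in general position. It works in high dimension, and is then transferred to dimension three along a path-lifting map, whose existence goes back to Wilson~\cite{Wi73} and Floyd~\cite{Fl50}.

Sect.~\ref{sec:back} fixes notation. Sect.~\ref{sec:frames} presents the axioms and reduces completeness to the realisation of finite frames. Sect.~\ref{sec:eta} treats \slcsE{} and Sect.~\ref{sec:gamma} treats \slcsG. Sect.~\ref{sec:examples} contains the examples showing sharpness, and Sect.~\ref{sec:concl} concludes. Two auxiliary topological statements are proved in Appendix~\ref{apx}.

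\section{Background and Notation}\label{sec:back}

We work in ZFC and write $\cont$ for the cardinality of $\R$. A \emph{path} in a space $X$ is a continuous map $\pi:[0,1]\to X$. Its \emph{ends} are $\pi(0)$ and $\pi(1)$, and $\pi^\circ=\pi((0,1))$ is its set of \emph{intermediate points}.

Throughout, $\rho$ stands for either $\gamma$ or $\eta$. The $\rho$-\emph{formulas} are given by
\[
\Phi ::= p \mid \neg\Phi \mid \Phi\land\Phi \mid \rho(\Phi,\Phi).
\]
A \emph{model} on a non-empty space $X$ assigns an arbitrary set $V(p)\subseteq X$ to each proposition letter $p$. The modalities are interpreted as follows:
\[
\begin{array}{lcl}
x\models\gamma(\Phi,\Psi) &\Leftrightarrow& \text{some path } \pi \text{ has } \pi(0)=x,\ \pi(1)\models\Psi,\\
&&\text{and } \pi(r)\models\Phi \text{ for all } r\in(0,1);\\
x\models\eta(\Phi,\Psi) &\Leftrightarrow& x\models\Phi \text{ and } x\models\gamma(\Phi,\Psi).
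\end{array}
\]
A formula is \emph{valid on} $X$ if it holds at all points of all models on $X$. On a path-connected space, $\forall\Phi:=\neg\rho(\top,\neg\Phi)$ says that $\Phi$ holds everywhere.

A \emph{polyhedron} is the union of a non-empty finite simplicial complex. The \emph{cells} of the complex are the relative interiors of its simplexes. A model on a polyhedron is \emph{polyhedral} if, for some triangulation, every $V(p)$ is a union of cells.

Following~\cite{Be+24}, a symmetric relation $\mathcal B$ on the points of a model is a \emph{weak simplicial bisimulation} if $\mathcal B(x_1,x_2)$ implies two conditions. First, $x_1$ and $x_2$ satisfy the same letters. Second, for each path $\pi_1$ from $x_1$ there is a path $\pi_2$ from $x_2$ such that $\mathcal B(\pi_1(1),\pi_2(1))$ and each point of $\pi_2([0,1))$ is related to a point of $\pi_1([0,1))$. Two models are compared inside their disjoint union.

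A continuous map $f:X\to Y$ is \emph{lifting} if, for each $x\in X$ and each path $\alpha$ from $f(x)$, there is a path $\pi$ from $x$ with $f\circ\pi=\alpha$. Lifting maps are closed under composition and under products with identity maps.

\begin{proposition}\label{prop:lift}
For every $N\geq1$ there is a lifting map $[0,1]^3\to[0,1]^N$.
\end{proposition}

This can be derived from Wilson's dimension-raising light open maps~\cite{Wi73} and the lifting theorem for light open maps~\cite{Fl50}. Appendix~\ref{apx:lift} gives a direct proof.

We use two classical theorems. By \emph{Sierpi\'nski's theorem}~\cite{Si18}, a partition of a compact interval into countably many non-empty closed sets has only one part. By \emph{Mycielski's theorem}~\cite{My64}, if $K$ is a non-empty compact metric space without isolated points and $Q\subseteq K^d$ is meagre, then $K$ contains a Cantor set in which no $d$-tuple of distinct points belongs to $Q$.

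The next lemma is proved in Appendix~\ref{apx:cover}. Its second part is a version of a theorem on covering by lines from~\cite{EKM89}.

\begin{lemma}\label{lem:cover}
Let $\mathcal G$ be a family of fewer than $\cont$ linear subspaces of a finite-dimensional real vector space.
\begin{enumerate}
\item If all members of $\mathcal G$ are proper, then $\mathcal G$ covers no non-empty open set.
\item If $\mathcal G$ covers a $\sigma$-compact set $K$ of non-zero vectors, then countably many members of $\mathcal G$ cover $K$.
\end{enumerate}
\end{lemma}

\section{Axioms and Finite Frames}\label{sec:frames}

\begin{definition}[The Systems $\Log_\gamma$ and $\Log_\eta$]
The system $\Log_\rho$ consists of classical propositional logic, the monotonicity rule (from $\Phi\to\Phi'$ and $\Psi\to\Psi'$ infer $\rho(\Phi,\Psi)\to\rho(\Phi',\Psi')$), and the following schemes:
\[
\begin{array}{ll}
\mathrm{(A1)} & \Phi\land\Psi\to\rho(\Phi,\Psi)\\
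\mathrm{(A2)} & \neg\rho(\Phi,\bot)\quad\text{and}\quad \rho(\Phi,\Psi\lor\Theta)\to\rho(\Phi,\Psi)\lor\rho(\Phi,\Theta)\\
\mathrm{(A3)} & \rho(\Phi,\Phi\land\rho(\Phi,\Psi))\to\rho(\Phi,\Psi)\\
\mathrm{(A4)} & \rho(\Phi,\Psi)\to\rho(\Phi\land\neg\Theta,\Psi)\lor\rho(\Phi,\Theta\land\rho(\Phi,\Psi))\\
\mathrm{(A5)} & \text{for }\gamma:\ \neg\gamma(\bot,\Psi)\\
 & \text{for }\eta:\ \eta(\Phi,\Psi)\to\Phi\\
\mathrm{(A6)} & \text{for }\gamma:\ \gamma(\Phi,\neg\gamma(\Phi,\Psi))\to\neg\Psi\\
 & \text{for }\eta:\ \eta(\Phi,\Phi\land\neg\eta(\Phi,\Psi))\to\neg\Psi
\end{array}
\]
\end{definition}

\begin{lemma}\label{lem:sound}
Every theorem of $\Log_\rho$ is valid on every topological space.
\end{lemma}

\begin{proof}
The rule, (A2) and (A5) are immediate. Constant paths give (A1), concatenation gives (A3), and reversal gives (A6). For (A4), consider the points of a witnessing path at which $\Phi$ is required. If none of them satisfies $\Theta$, the first disjunct holds. Otherwise, cutting the path at such a point gives the second.\qed
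\end{proof}

A frame records which sets of colours can occur along a path, and at which colours such a path can end.

\begin{definition}[Frame]
A \emph{frame} consists of a finite non-empty set $W$ of \emph{colours}, a family $\calC$ of non-empty subsets of $W$, and for each $A\in\calC$ a set $\ov A$ with $A\subseteq\ov A\subseteq W$, such that for all $A,B\in\calC$:
\begin{enumerate}
\item $W$ and all singletons belong to $\calC$;
\item if $A\cap B\neq\emptyset$, then $A\cup B\in\calC$;
\item if $A\subseteq B$, then $\ov A\subseteq\ov B$;
\item if $b\in\ov A$, then $A\cup\{b\}\in\calC$.
\end{enumerate}
Put $A^\gamma=\ov A$ and $A^\eta=A$. Given a valuation on $W$, we let $w\models\rho(\Phi,\Psi)$ iff there is $A\in\calC$ such that $w\in A^\rho$, all of $A$ satisfies $\Phi$, and some element of $\ov A$ satisfies $\Psi$.
\end{definition}

\begin{proposition}\label{prop:fmp}
An $\Log_\rho$-consistent formula with $k$ subformulas is satisfiable in a frame with at most $2^k$ colours.
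\end{proposition}

\begin{proof}
Let $\Sigma$ be the set of subformulas of the given formula $\Phi_0$. A \emph{type} is a consistent conjunction containing each member of $\Sigma$ or its negation. We identify a set $A$ of types with its disjunction, and write $\Phi\in A$ if $\Phi$ is a conjunct of every type in $A$.

Call a non-empty $A$ \emph{coherent} if its members agree on every $\rho(\Phi,\Psi)\in\Sigma$ with $\Phi\in A$. For coherent $A$, put $b\in\ov A$ iff $A\cup\{b\}$ is coherent and, for every $\rho(\Phi,\Psi)\in\Sigma$ with $\Phi\in A$:
\begin{enumerate}
\item[(i)] if $\Psi\in b$, then $\rho(\Phi,\Psi)\in A$;
\item[(ii)] (only for $\rho=\gamma$) if $\gamma(\Phi,\Psi)\in A$, then $\gamma(\Phi,\Psi)\in b$.
\end{enumerate}
Singletons are coherent, frame conditions 2--4 follow from the definitions, and $A\subseteq\ov A$ by (A1). Fix a type containing $\Phi_0$ and let $W$ be the largest coherent set containing that type. If $\ov A$ meets $W$, then $\ov A\subseteq W$ by conditions 2 and 4. So the coherent subsets of $W$ form a frame. Let a letter hold at the types containing it.

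We show by induction that a member of $\Sigma$ holds at $w\in W$ iff it belongs to $w$. Only the case $\rho(\Phi,\Psi)$ needs an argument. If this formula holds at $w$, it belongs to $w$ by (i) and (ii).

For the converse, write $\alpha\sees_A\beta$ if $\alpha\land\rho(A,\beta)$ is consistent. Monotonicity together with (A3) and (A6), respectively, gives two facts.
\begin{enumerate}
\item[(T)] Let $e\sees_A f$ for types $e,f$, and let $\rho(\Phi',\Psi')\in\Sigma$ with $\Phi'\in A$. If $f$ contains $\Psi'$, or both $\Phi'$ and $\rho(\Phi',\Psi')$, then $e$ contains $\rho(\Phi',\Psi')$.
\item[(S)] If $\alpha\sees_A\beta$, then $\beta\sees_A\alpha$. For $\rho=\eta$ we assume here that $\vdash\beta\to A$.
\end{enumerate}
Let $\rho(\Phi,\Psi)\in w$. By (A2) there are a type $b$ and a set $A$ with $\Psi\in b$, $\Phi\in A$ and $w\sees_A b$. Take $A$ minimal; it is non-empty by (A5). For $a\in A$, minimality and (A4) with $\Theta=a$ give
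\begin{equation}\label{eq:via}
w\sees_A\bigl(a\land\rho(A,b)\bigr).
\end{equation}
It remains to show that $A$ is coherent, $w\in A^\rho$ and $b\in\ov A$.

Suppose $\rho=\eta$. Then $w\in A$ by (A5). By (\ref{eq:via}) and (S), $w\sees_A a$ and $a\sees_A w$ for all $a\in A$, so $A$ is coherent by (T). Likewise $w\sees_{A\cup\{b\}}b$ and $b\sees_{A\cup\{b\}}w$, so $A\cup\{b\}$ is coherent. Finally, (i) follows from $w\sees_A b$ and (T).

Suppose $\rho=\gamma$. By (\ref{eq:via}) and (S), the formula $\theta_a=a\land\gamma(A,b)\land\gamma(A,w)$ is consistent for each $a\in A$. Hence $a\sees_A e$ and $e\sees_A a$ for $e\in\{w,b\}$. We claim that $a\sees_A a'$ for distinct $a,a'\in A$. If not, put $A'=A\setminus\{a'\}$. By (A4) with $\Theta=a'$, the formula $\theta_a$ implies $\gamma(A',b)\land\gamma(A',w)$. By (S) we get $w\sees_{A'}(a\land\gamma(A',b))$. Since $a\in A'$, (A3) gives $w\sees_{A'}b$, contradicting minimality. Now (T) shows that $A$ is coherent and that $w,b\in\ov A$.\qed
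\end{proof}

\begin{definition}[Realisation]
Given a frame, a colouring $c:X\to W$ of a non-empty space is \emph{admissible} if, for every path $\pi$, the set $A=c(\pi^\circ)$ belongs to $\calC$ and both ends of $\pi$ have colours in $\ov A$.

An admissible colouring is a $\rho$-\emph{realisation} if it has \emph{witnesses}: whenever $A\in\calC$, $c(x)\in A^\rho$ and $b\in\ov A$, some path $\pi$ from $x$ has $c(\pi^\circ)\subseteq A$ and $c(\pi(1))=b$.
\end{definition}

\begin{lemma}\label{lem:real}
Let $c:X\to W$ be a $\rho$-realisation.
\begin{enumerate}
\item The map $c$ is onto. If a valuation on $W$ is pulled back along $c$, then $x$ and $c(x)$ satisfy the same $\rho$-formulas.
\item If $f:X'\to X$ is lifting and $X'\neq\emptyset$, then $c\circ f$ is a $\rho$-realisation.
\end{enumerate}
\end{lemma}

\begin{proof}
Witnesses for $A=W$ show that $c$ is onto. We continue by induction on formulas. If $\rho(\Phi,\Psi)$ holds at $c(x)$, a witness shows that it holds at $x$. If it holds at $x$ by a path $\pi$, it holds at $c(x)$ by admissibility: use $A=c(\pi^\circ)$ for $\gamma$, and $A=c(\pi^\circ)\cup\{c(x)\}$ for $\eta$. For the second statement, paths in $X'$ project to $X$ and witnesses in $X$ lift to $X'$.\qed
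\end{proof}

Thus $\Log_\rho$ is complete for $X$ as soon as every frame has a $\rho$-realisation on $X$.

\section{\slcsE{} in Dimension Two}\label{sec:eta}

We first construct closed sets in the plane, called \emph{islands}, such that no path enters or leaves one island without crossing many others. Fix a dense sequence $t_0,t_1,\dots$ of distinct points of $(0,1)$. Put $y_i=2^{-i}$ and $H=[0,2]\times[0,\infty)$.

\begin{lemma}\label{lem:islands}
There are pairwise disjoint closed sets $Z_0,Z_1,\dots\subseteq\R^2$, contained in the interior of $H$, with the following properties.
\begin{enumerate}
\item $Z_i=\{(x,y)\mid y\geq y_i,\ g_i(y)\leq x\leq g_i(y)+2^{-i-1}\}$ for a continuous function $g_i$ that is constant on $[1,\infty)$.
\item The \emph{background} $H\setminus\bigcup_i Z_i$ is path-connected.
\item Let a path $\pi$ in $\R^2$ meet some $Z_i$ without being contained in it. Then $\pi^\circ$ meets the background. Moreover, for some non-empty open interval $J\subseteq(0,1)$, it meets $Z_j$ for all but finitely many $j$ with $t_j\in J$.
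\end{enumerate}
\end{lemma}

\begin{proof}
For $v<0$, let $s(u,v)$ be the point of $[0,1]$ nearest to $\sin^2(1/v)+u/|v|$. For $v\geq0$, let $s(u,v)$ be $0$ if $u\leq0$ and $1$ if $u>0$. The function $s$ is non-decreasing in $u$, and continuous outside the ray $\{u=0,\ v\geq0\}$. Put
\[
h(t,y)=t+\sum_{j\geq0}2^{-j-1}s(t-t_j,\,y-y_j).
\]
For fixed $y$, this is strictly increasing in $t$ and unbounded in both directions. Its only discontinuities are jumps of size $2^{-i-1}$ at those $t_i$ for which $y\geq y_i$.

Let $T(x,y)=\sup\{t\mid h(t,y)\leq x\}$. If $t$ is none of the $t_i$, then $h(t,y)$ is continuous in $y$. So the sets $\{T<t\}=\{x<h(t,y)\}$ and $\{T>t\}=\{x>h(t,y)\}$ are open. Such $t$ are dense, hence $T$ is continuous. For such $t$, the level set $\{T=t\}$ is the curve $x=h(t,y)$.

Let $g_i(y)$ be $h(t_i,y)$ with the term $j=i$ omitted, and define $Z_i$ as in property~1. The level set $\{T=t_i\}$ consists of $Z_i$ and the curve
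\begin{equation}\label{eq:wiggle}
x=g_i(y)+2^{-i-1}\sin^2\frac{1}{y-y_i},\qquad y<y_i .
\end{equation}
The $Z_i$ are therefore disjoint. They lie in the interior of $H$ because $0<t_i<1$ and $y_i>0$.

For property~2, take a background point. If $0\leq T\leq1$ there, follow its level curve down to $y=0$. If $T<0$ or $T>1$, move horizontally to the left or right side of $H$, respectively. In each case we reach, within the background, the boundary of $H$, which is path-connected and misses all islands.

For property~3, after reversing $\pi$ if necessary, there is a time $r<1$ such that $\pi(r)\in Z_i$ and $\pi$ is outside $Z_i$ at times arbitrarily close to $r$ on the right. Choose $r'\in(r,1)$ such that $\pi([r,r'])$ lies in $H$ above height $y_i/2$. If $T\circ\pi$ were constant on $[r,r']$, then $\pi$ would pass between $Z_i$ and the curve~(\ref{eq:wiggle}) inside their union. This is impossible, since $x$ has no limit along that curve as $y$ tends to $y_i$. So $T(\pi((r,r')))$ contains a non-empty open interval $J\subseteq(0,1)$. A value $t_j\in J$ with $y_j<y_i/2$ is attained in $Z_j$. A value different from all $t_j$ is attained in the background.\qed
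\end{proof}

Fix a frame and a colour $w_0$. Let $A\in\calC$, $a\in A$ and $b\in\ov A$. An $(a,A,b)$-\emph{block} is a copy of $H$, translated and scaled horizontally, and coloured as follows. The background gets colour $a$ and $Z_0$ gets colour $b$. Each other island gets a colour from $A$, in such a way that for every colour in $A$ the corresponding $t_i$ are dense in $(0,1)$.

\begin{lemma}\label{lem:strip}
The frame has a Borel $\eta$-realisation on $P_0=[0,1]\times[1,\infty)$ that gives colour $w_0$ to the boundary of $P_0$.
\end{lemma}

\begin{proof}
We build a tree of coloured \emph{regions}. The root is $P_0$, with colour $w_0$. Above some height, every region is a vertical half-strip. Given a region $P$ of colour $a$, place in the interior of this half-strip one $(a,A,b)$-block for each of the finitely many pairs $(A,b)$ with $a\in A\in\calC$ and $b\in\ov A$. These blocks are given disjoint horizontal extents. Their islands are the children of $P$.

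There are countably many blocks. Number them $1,2,\dots$, with ancestors before descendants, and put the base of block $k$ at height $3k$. This is possible because the islands of block $k$ are vertical above height $3k+1$. Each point lies in finitely many regions, and $c$ gives it the colour of the innermost one. Clearly $c$ is Borel and equals $w_0$ on the boundary.

\emph{Admissibility.} Let $c_k$ be the colouring obtained from the first $k$ blocks only. A path has bounded height, so $c=c_k$ on it for large $k$. It suffices to show by induction that each $c_k$ is admissible. The colouring $c_0$ is constant. Let block $k$ be an $(a,A,b)$-block, and note that $c_{k-1}$ equals $a$ on all of it.

If a path $\pi$ misses the islands of this block, its colours do not change. If it lies in one island, $c_k$ is constant on it. Otherwise Lemma~\ref{lem:islands}(3) shows that $\pi^\circ$ meets the background, as well as islands of every colour in $A$. With $S=c_{k-1}(\pi^\circ)$ we then have $a\in S$, and $S'=c_k(\pi^\circ)$ is $S\cup A$ or $S\cup A\cup\{b\}$. In both cases $S'\in\calC$. The colours of the ends lie in $\ov S\cup\ov A\subseteq\ov{S'}$.

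\emph{Witnesses.} Let $c(x)=a\in A$ and $b\in\ov A$, and let $P$ be the innermost region containing $x$. Remove the children from $P$. The remainder has colour $a$, and it is path-connected by Lemma~\ref{lem:islands}(1) and (2). Let $k$ be the number of the $(a,A,b)$-block of $P$. Travel in colour $a$ from $x$ to the left side of that block, at height $3k+2$. Then move right, up to the first point of its island $Z_0$. This horizontal segment runs below all later blocks. So its last point has colour $b$, and its other points have colours in $A$.\qed
\end{proof}

\begin{proposition}\label{prop:eta}
Let $X$ be a path-connected Hausdorff space with an open subset homeomorphic to $\R^n$, where $n\geq2$. Every frame has a Borel $\eta$-realisation on~$X$.
\end{proposition}

\begin{proof}
Identify the open subset with $\R^{n-1}\times\R$, and let $e$ be a unit vector of $\R^{n-1}$. For $0<v\leq1$ put
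\[
\theta(u,v)=\bigl(\,|u-2\sin(1/v)\,e|,\ 1/v\,\bigr).
\]
Let $N=\theta^{-1}(P_0)$, and let $U=\theta^{-1}([0,1)\times(1,\infty))$, which is open. The map $\theta:N\to P_0$ is lifting, since fixing the direction of $u-2\sin(1/v)e$ gives a continuous section through any point. By Lemmas~\ref{lem:strip} and~\ref{lem:real} we obtain a Borel $\eta$-realisation on $N$ that equals $w_0$ on $N\setminus U$. Extend it by $w_0$ to all of $X$.

The closure of $U$ in $\R^n$ is compact, so it is also the closure of $U$ in $X$. It consists of $N$ and some points with $v=0$. On $N$ we have $u\cdot e\geq1$ when $\sin(1/v)=1$, and $u\cdot e\leq-1$ when $\sin(1/v)=-1$. Hence a path with $\pi^\circ\subseteq U$ cannot have an end with $v=0$, and so it lies in $N$.

For admissibility it remains to consider a path with $\pi^\circ\not\subseteq U$. Restrict it to the closure of a component of $\{r\in(0,1)\mid\pi(r)\in U\}$. This gives a path $\pi_j$ in $N$ with at least one end of colour $w_0$, so $c(\pi_j^\circ)\cup\{w_0\}\in\calC$. The set $c(\pi^\circ)$ is the union of $\{w_0\}$ and these sets, and thus belongs to $\calC$. An end of $\pi$ either has colour $w_0$ or is an end of some $\pi_j$. Its colour therefore lies in $\ov{c(\pi^\circ)}$.

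For witnesses it suffices to join each $x\notin N$ to $N$ by a path avoiding $U$. Follow any path from $x$ to $U$ until it first meets the closure of $U$. If the point reached is not in $N$, it has $v=0$. Continue within $\{v=0\}$ to a point with $|u|=4$, go vertically up to $v=1$, and go within $\{v=1\}$ to $N$.\qed
\end{proof}

Lemmas~\ref{lem:sound} and~\ref{lem:real}, with Propositions~\ref{prop:fmp} and~\ref{prop:eta}, give our first main result.

\begin{theorem}\label{thm:eta}
Let $X$ be a path-connected Hausdorff space with an open subset homeomorphic to $\R^n$, where $n\geq2$. For an \slcsE{} formula $\Phi$ the following are equivalent:
\begin{enumerate}
\item $\Phi$ is a theorem of $\Log_\eta$;
\item $\Phi$ is valid on all topological spaces, under arbitrary valuations;
\item $\Phi$ is valid on $X$, under arbitrary valuations;
\item $\Phi$ holds everywhere in every model on $X$ with a Borel valuation.
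\end{enumerate}
\end{theorem}

The construction also reproduces entire polyhedral models.

\begin{corollary}\label{cor:bisim}
For every polyhedral model $\mathcal P$ on a connected polyhedron there is a model $\mathcal Q$ on $[0,1]^2$, with a Borel valuation, such that each point of either model is weakly simplicial bisimilar to a point of the other.
\end{corollary}

\begin{proof}
Let $W$ be the set of cells of $\mathcal P$, and let $\calC$ consist of the non-empty sets of cells with connected union. Let $\ov A$ be the set of cells in the closure of $\bigcup A$. This is a frame. The map sending a point to its cell is admissible. It has witnesses for $\eta$, because a connected union of cells is path-connected and any face of a cell can be reached from the cell along a segment.

Take a Borel $\eta$-realisation of the same frame on $[0,1]^2$ and pull back the valuation. Both realisations are onto, and we claim that having the same colour is a weak simplicial bisimulation. Given $\pi_1$, the set $A$ of colours on $\pi_1([0,1))$ lies in $\calC$, and the colour $b$ of $\pi_1(1)$ lies in $\ov A$. A witness for $(A,b)$ from any point with the colour of $\pi_1(0)$ is the required path $\pi_2$.\qed
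\end{proof}

\section{\slcsG{} in Dimension Three}\label{sec:gamma}

The witnesses of Sect.~\ref{sec:eta} begin by travelling inside the colour of their starting point. For $\gamma$ this is not enough, since a point of colour $w\in\ov A\setminus A$ needs a path that enters $A$ immediately. We instead confine paths with colours in $A$ to linear subspaces labelled $A$. Subspaces are closed, so this also controls the limits of infinite concatenations.

Fix a frame with $n$ colours. Put $D=2^{n+2}$ and $E=\R^{D^n}$. Let $\ball$ be a closed ball in an affine hyperplane of $E$ that misses the origin, and let $\ball^\circ$ be its relative interior. In this section a \emph{point} is a non-zero vector of $E$ up to scaling, so $\ball$ is a set of points. A \emph{line} is a two-dimensional linear subspace.

A \emph{flat} is a linear subspace $F$ that meets $\ball^\circ$, together with a \emph{label} $\ell(F)\in\calC$ such that
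\begin{equation}\label{eq:dim}
D^{|\ell(F)|}\leq\dim F\leq 2^nD^{|\ell(F)|}.
\end{equation}
Note that $\dim F$ determines $|\ell(F)|$.

\begin{definition}[Configuration]
A \emph{configuration} consists of fewer than $\cont$ flats and a colouring of fewer than $\cont$ points of $\ball$, subject to the following conditions, in which ``flat'' means a flat of the configuration.
\begin{enumerate}
\item[\rm(C1)] $E$ is a flat with label $W$. If $F$ is a flat and $\ell(F)\subseteq B\in\calC$, then $F$ lies in a flat labelled $B$.
\item[\rm(C2)] For each uncoloured point $y$, in $\ball$ or not, there is $M(y)\in\calC$ such that $y$ lies in exactly one flat labelled $B$ for each $B\in\calC$ containing $M(y)$, and in no other flat.
\item[\rm(C3)] A point of colour $w$ lies in exactly one flat labelled $B$ for each $B\in\calC$ containing $w$. Every flat $F$ through it satisfies $w\in\ov{\ell(F)}$.
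\end{enumerate}
\end{definition}

For uncoloured $y$, let $F(y)$ be the flat through $y$ labelled $M(y)$. By (C1) and (C2), it is contained in every flat through $y$. Call a point of a subspace $L$ \emph{generic in} $L$ if it is uncoloured and every flat through it contains $L$. By Lemma~\ref{lem:cover}(1), generic points exist when $\dim L\geq2$.

\begin{lemma}\label{lem:flats}
Let $F$ be a flat of a configuration.
\begin{enumerate}
\item If $y$ is generic in $F$, then $M(y)=\ell(F)$. The flats containing $F$ are exactly one flat $F^B$ for each label $B\supseteq\ell(F)$, and $F^B\subseteq F^C$ whenever $B\subseteq C$.
\item If a flat $G$ does not contain $F$, then $\dim(F\cap G)\leq2^nD^{|\ell(F)|-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $y$ is generic in $F$, the subspaces $F(y)$ and $F$ contain each other. Since $M(y)\subseteq\ell(F)$, (\ref{eq:dim}) gives $M(y)=\ell(F)$. The rest of the first statement follows from (C1) and (C2).

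For the second statement we may assume $\dim(F\cap G)\geq2$. Take $y$ generic in $F\cap G$. Then $F(y)=F\cap G\neq F$. So $M(y)$ is a proper subset of $\ell(F)$, and (\ref{eq:dim}) applies.\qed
\end{proof}

The central step adds flats through a given point without creating unwanted intersections elsewhere.

\begin{lemma}\label{lem:insert}
In a configuration, let $F$ be a flat with label $M$, let $x\in F\cap\ball$, and let $B\in\calC$ with $B\subseteq M$. Put
\[
\calN=\{C\in\calC\mid B\subseteq C,\ M\not\subseteq C\}.
\]
One can add one flat through $x$ with label $C$ for each $C\in\calN$, so that {\rm(C1)} still holds, and {\rm(C2)} and {\rm(C3)} still hold at all points other than $x$.
\end{lemma}

\begin{proof}
For $C\in\calN$ put $\hat C=C\cup M$. Then $\hat C\in\calC$ and $|C|<|\hat C|$. List $\calN$ in order of non-decreasing $|\hat C|$. For each $C$ in turn we choose $D^{|C|}$ vectors in $F^{\hat C}\cap\ball^\circ$, one at a time, and call them the $C$-\emph{vectors}.

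When a $C$-vector $v$ is to be chosen, let $Z$ be the span of $x$ and all vectors chosen earlier. We require
\begin{equation}\label{eq:generic}
v\notin Z,\qquad v\notin G+Z\ \text{ for every old flat } G\not\supseteq F^{\hat C}.
\end{equation}
By the ordering, $\dim Z\leq 1+(2^n-1)D^{|\hat C|-1}\leq 2^nD^{|\hat C|-1}$. Lemma~\ref{lem:flats}(2) then gives
\[
\dim\bigl(F^{\hat C}\cap(G+Z)\bigr)\leq\dim(F^{\hat C}\cap G)+\dim Z\leq2^{n+1}D^{|\hat C|-1}<\dim F^{\hat C}.
\]
So (\ref{eq:generic}) excludes fewer than $\cont$ proper subspaces of $F^{\hat C}$. The cone over $F^{\hat C}\cap\ball^\circ$ is non-empty and open in $F^{\hat C}$, so $v$ exists by Lemma~\ref{lem:cover}(1).

For $C\in\calN$, the new flat $G_C$ is the span of $x$ and all $C'$-vectors with $C'\subseteq C$. It meets $\ball^\circ$ and satisfies (\ref{eq:dim}). For $C\in\calC$ with $C\supseteq M$, write $G_C$ for the old flat $F^C$. Thus $G_C$ is defined for all labels $C\supseteq B$, and it increases with $C$. This gives (C1).

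Only points in new flats are affected. Let $y\neq x$ be such a point. Expand $y$ in terms of $x$ and the chosen vectors, which together are linearly independent. Call a chosen vector \emph{used} if its coefficient is non-zero. Let $U$ be the union of those $C$ for which some $C$-vector is used. These sets all contain $B$ and all lie inside one member of $\calN$, so $U\in\calN$. We claim that the flats through $y$ are exactly the $G_C$ with $C\supseteq U$.

These flats do contain $y$, and by linear independence no other new flat does. Let $G$ be an old flat through $y$. Suppose that some used $C$-vector has $F^{\hat C}\not\subseteq G$, and let $v$ be the last such vector. All later used vectors lie in $G$, and so does $y$. Hence $v\in G+Z$, contradicting (\ref{eq:generic}). Therefore $G\supseteq F^{\hat C}$ whenever a $C$-vector is used. By Lemma~\ref{lem:flats}(1), $G=F^{\ell(G)}$ and $\ell(G)\supseteq U\cup M$. This proves the claim.

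In particular, no old flat through $y$ has a singleton label, so $y$ is uncoloured by (C3). The claim says that (C2) holds at $y$ with $M(y)=U$.\qed
\end{proof}

\begin{lemma}\label{lem:ops}
By adding finitely many flats, a configuration can be extended to a configuration in either of the following ways.
\begin{enumerate}
\item A given uncoloured $x\in\ball$ receives a given colour $w\in\ov{M(x)}$.
\item Given $A\in\calC$ and a point $x$ of colour $w\in\ov A$, some flat labelled $A$ passes through $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first operation, apply Lemma~\ref{lem:insert} to the flat through $x$ labelled $M(x)\cup\{w\}$, with $B=\{w\}$. The new labels are exactly those that contain $w$ and did not yet occur at $x$. Each old label $C$ at $x$ contains $M(x)$, so $w\in\ov C$. Thus (C3) holds at $x$ once it is coloured.

For the second there is nothing to do if $w\in A$. Otherwise apply Lemma~\ref{lem:insert} to the flat through $x$ labelled $A\cup\{w\}$, with $B=A$. Each new label $C$ has $w\in\ov C\setminus C$, so (C3) is preserved at $x$.\qed
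\end{proof}

\begin{proposition}\label{prop:ball}
The frame has a $\gamma$-realisation on $\ball$.
\end{proposition}

\begin{proof}
As in the construction of a Bernstein set, we list all requirements and meet them one at a time. Enumerate the points of $\ball$ and the paths in $\ball$ in a single sequence of length $\cont$. Start with the flat $E$ and no coloured points. At limit stages take unions. This preserves (C1)--(C3); for (C2), note that $M(y)$ can shrink only finitely often. Each stage adds finitely many flats and coloured points, so we have a configuration at every stage below $\cont$.

\emph{Stage of a point $x$.} If $x$ is uncoloured, give it a colour from $M(x)$. Then do the following for each $A\in\calC$ with $c(x)\in\ov A$ and each $b\in\ov A$. Obtain a flat $F$ through $x$ labelled $A$ from Lemma~\ref{lem:ops}(2). By Lemma~\ref{lem:cover}(1), since $\dim F>2$, there is $y\in F\cap\ball^\circ$ that is generic in $F$ and lies on no line through two coloured points. Since $M(y)=A$, we can give $y$ the colour $b$ by Lemma~\ref{lem:ops}(1). We call $y$ a \emph{target}.

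\emph{Stage of a path $\pi$.} As long as some uncoloured $z\in\pi^\circ$ has a colour $w\in M(z)$ that does not yet occur on $\pi^\circ$, give $z$ the colour $w$. This stops after at most $n$ steps.

At the end we have a colouring $c$ of all of $\ball$ and a family of flats satisfying (C1) and (C3).

\emph{Witnesses.} Let $y$ be the target chosen for $x$, $A$ and $b$, in the flat $F$. When $y$ is chosen, the open segment from $x$ to $y$ contains no coloured point. No point $z$ of it is chosen as a target later, since it lies on the line through $x$ and $y$. So $z$ receives a colour from the current value of $M(z)$, and $M(z)\subseteq A$ because $z\in F$. The segment is thus a witness.

\emph{Admissibility.} Let $\pi$ be a path and $S=c(\pi^\circ)$. At the end of the stage of $\pi$, each uncoloured $z\in\pi^\circ$ has $M(z)\subseteq S$, and each coloured $z\in\pi^\circ$ lies in a flat labelled $\{c(z)\}$. So $\pi^\circ$ is covered by fewer than $\cont$ flats with labels contained in $S$. By Lemma~\ref{lem:cover}(2), countably many of them suffice. By (C1), we may enlarge these flats so that each label is maximal among the members of $\calC$ contained in $S$.

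Let $z\in\pi^\circ$ lie in one of these flats, with label $A$. By (C3), $c(z)\in\ov A$. Hence $A\cup\{c(z)\}\in\calC$, and $c(z)\in A$ by maximality. Distinct maximal labels are disjoint, so $z$ determines $A$. By (C3), $z$ then determines the flat.

The preimages of these flats under $\pi$ therefore partition $(0,1)$ into countably many relatively closed sets. By Sierpi\'nski's theorem, applied to compact subintervals, a single one of the flats, say $F$, contains $\pi^\circ$. It follows that $S=\ell(F)\in\calC$. Since $F$ is closed, it contains the ends of $\pi$, and their colours lie in $\ov S$ by (C3).\qed
\end{proof}

The dimension of $\ball$ depends on the frame. Proposition~\ref{prop:lift} removes this dependence and gives our second main result.

\begin{theorem}\label{thm:gamma}
Let $X$ be the space of a non-empty locally finite simplicial complex all of whose maximal simplexes have dimension at least three, for instance $\R^n$ or $[0,1]^n$ with $n\geq3$. For an \slcsG{} formula $\Phi$ the following are equivalent:
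\begin{enumerate}
\item $\Phi$ is a theorem of $\Log_\gamma$;
\item $\Phi$ is valid on all topological spaces, under arbitrary valuations;
\item $\Phi$ is valid on $X$, under arbitrary valuations.
\end{enumerate}
\end{theorem}

\begin{proof}
By Sect.~\ref{sec:frames}, it suffices to realise every frame on $X$. By Propositions~\ref{prop:ball} and~\ref{prop:lift} and Lemma~\ref{lem:real}(2), every frame has a $\gamma$-realisation on $[0,1]^3$, and hence on a tetrahedron $\Delta$ with vertices $v_0,\dots,v_3$. So we only need a lifting map $X\to\Delta$.

Send the barycentre of each $d$-simplex to $v_{\min(d,3)}$, and extend linearly over the barycentric subdivision. Every $x\in X$ is a convex combination of barycentres $b_0,\dots,b_d$ of a chain of simplexes of dimensions $0,\dots,d$, with $d\geq3$. So $x$ lies in a tetrahedron with vertices $b_0,b_1,b_2,b'$, where $b'$ is a convex combination of $b_3,\dots,b_d$. This tetrahedron is mapped homeomorphically onto $\Delta$, and every path from the image of $x$ lifts to it.\qed
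\end{proof}

\begin{remark}
Since every frame can be realised, a formula is $\Log_\rho$-consistent iff it is satisfiable in a frame. By the size bound in Proposition~\ref{prop:fmp}, the logics in Theorems~\ref{thm:eta} and~\ref{thm:gamma} are decidable.
\end{remark}

\section{Three Examples}\label{sec:examples}

Let $\Pi_k$ say that exactly one of $p_1,\dots,p_k$ holds, and say that a point satisfying $p_i$ has colour $i$. The formulas in the first two examples are consistent. Indeed, they hold in the frame on $\{1,\dots,k\}$ in which $\calC$ contains all non-empty sets and $\ov A=W$ for all $A$.

\begin{example}[\slcsE{} in Dimension One]\label{ex:one}
Let $X$ be a connected polyhedron of dimension at most one with $m$ vertices, or let $X=\R$ and $m=0$. Put $k=m+4$, and suppose that a model on $X$ satisfies
\[
\forall\Bigl(\Pi_k\land\bigwedge_{i,j}\bigl(p_i\to\eta(p_i,p_j)\bigr)\Bigr).
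\]
Then all colours occur, and some colour $i$ occurs at no vertex. A path component of $V(p_i)$ is an interval, so its closure has at most two further points. The formula requires this closure to contain at least three further colours. Hence the formula is not satisfiable on $X$.
\end{example}

\begin{example}[\slcsG{} in Dimension Two]\label{ex:two}
Let $X$ be a path-connected Hausdorff space with an open subset homeomorphic to $\R^d$, where $d\leq2$. We show that
\[
\forall\Bigl(\Pi_4\land\bigwedge_j\gamma(p_j,\top)\Bigr)
\]
is not satisfiable on $X$. The formula requires each point to be approached by paths of each of the three other colours. For $d\leq1$ this is impossible, since a point of $\R^d$ has at most two sides.

For $d=2$ we use the argument of Moore's triod theorem~\cite{Mo28}. Some colour, say $4$, is carried by uncountably many points $x$ of $\R^2$. For each of them choose a small closed disc with rational centre and radius, having $x$ in its interior, and arcs $\alpha_1(x),\alpha_2(x),\alpha_3(x)$ from $x$ to the boundary circle. The arc $\alpha_j(x)$ is to meet the circle only at its end, and to have colour $j$ except at $x$. The three ends are distinct. Enclose them in pairwise disjoint rational arcs $J_1,J_2,J_3$ of the circle.

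Two points $x\neq x'$ yield the same disc and the same $J_1,J_2,J_3$. The arcs of $x$ cut the disc into three sectors, and $x'$ lies inside one of them, say the one between $\alpha_1(x)$ and $\alpha_2(x)$. This sector misses $J_3$. So $\alpha_3(x')$ must meet $\alpha_1(x)\cup\alpha_2(x)$, which the colours forbid.
\end{example}

The cell of a maximal $d$-simplex is an open subset homeomorphic to $\R^d$. The two examples therefore complement Theorems~\ref{thm:eta} and~\ref{thm:gamma} exactly.

\begin{corollary}\label{cor:class}
Let $X$ be a connected polyhedron, and allow arbitrary valuations.
\begin{enumerate}
\item $\Log_\eta$ is complete for $X$ iff some maximal simplex of $X$ has dimension at least two. It is complete for $\R^n$ iff $n\geq2$.
\item $\Log_\gamma$ is complete for $X$ iff every maximal simplex of $X$ has dimension at least three. It is complete for $\R^n$ iff $n\geq3$.
\end{enumerate}
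\end{corollary}

\begin{example}[Polyhedral Valuations]\label{ex:ring}
Colour the four half-open sides of the boundary of a square with $1,2,3,4$ in cyclic order. With indices modulo $4$, this polyhedral model satisfies
\[
\forall\Bigl(\Pi_4\land\bigwedge_i\bigl(p_i\to\eta(p_i\lor p_{i+1},p_{i+1})\land\neg\eta(p_i\lor p_{i+2},p_{i+2})\bigr)\Bigr).
\]
By Theorem~\ref{thm:eta}, the formula has a Borel model on $[0,1]^2$.

It has no polyhedral model on any cube. In such a model, the colours of a cell and of any of its faces would differ by $-1$, $0$ or $1$ modulo $4$. A chain of cells would then carry at most two colours, so these differences would sum to zero around each triangle of the barycentric subdivision. The cube is simply connected, so they would be the differences of an integer-valued function on cells. At a cell where this function is maximal, of colour $i$ say, $\eta(p_i\lor p_{i+1},p_{i+1})$ would fail.

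Since $\eta$ is definable from $\gamma$, neither main theorem, nor Corollary~\ref{cor:bisim}, can be strengthened to polyhedral valuations.
\end{example}

\section{Conclusions}\label{sec:concl}

With arbitrary valuations, the laws of weak reachability in the plane, and those of full reachability in three-dimensional space, are exactly the laws that hold in all topological spaces (Theorems~\ref{thm:eta} and~\ref{thm:gamma}). Both logics are finitely axiomatised and decidable, and we have identified the connected polyhedra that have them (Corollary~\ref{cor:class}). Moreover, up to weak simplicial bisimilarity, the unit square carries a Borel copy of every connected polyhedral model (Corollary~\ref{cor:bisim}).

Our results do not cover languages with a separate closure modality. Outside polyhedral models, $\gamma(\Phi,\top)$ expresses accessibility by a path, which is stronger than membership in the closure. We also do not know whether Borel valuations suffice in Theorem~\ref{thm:gamma}, whose proof relies on a well-ordering of the continuum.

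\appendix
\section{Detailed Proofs}\label{apx}

\subsection{Proof of Proposition~\ref{prop:lift}}\label{apx:lift}

Write $I=[0,1]$ and $X=I^3$. Call a map $g:X\times I^{M'}\to X\times I^M$ \emph{$\varepsilon$-thin} if there is a continuous $f:X\to I^M$ with $|g(x,q)-(x,f(x))|\leq\varepsilon$ for all $x$ and $q$. We construct thin lifting maps and then pass to an inverse limit.

\begin{lemma}\label{lem:thin}
For every $M\geq1$ and $\varepsilon>0$ there is an $\varepsilon$-thin lifting map $X\times I^{4M}\to X\times I^M$.
\end{lemma}

\begin{proof}
It suffices to treat $M=1$. Indeed, let $g$ be an $\varepsilon/2$-thin lifting map for $M$, and let $g'$ be an $\varepsilon'$-thin lifting map for $1$. Send $(x,q,q')$ to $(g(x',q),r)$, where $(x',r)=g'(x,q')$. This map is lifting, and by uniform continuity it is $\varepsilon$-thin when $\varepsilon'$ is small.

Let $m\geq16$ be an integer. For $x\in[0,m]^3$ put $t_i=\mathrm{dist}(x_i,2\mathbb Z)\in[0,1]$, and let $s=s(x)$ be the median of $t_1,t_2,t_3$. Define
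\[
u(t,s)=\begin{cases}s^2-t^2&\text{if }t\leq s,\\(1-s)^2-(1-t)^2&\text{if }t\geq s,\end{cases}
\qquad\quad \psi(x)=2\sum_{i=1}^3u(t_i,s).
\]
The function $\psi$ is continuous and $0\leq\psi\leq2$. Put $j(x)=(x,m\,s(x))\in[0,m]^4$. For $z\in[0,m]^4$ put $\varphi_z(x)=|z-j(x)|^2+\psi(x)$.

\smallskip\noindent\emph{Claim.} From every $x$ there is a path in $[0,m]^3$, possibly trivial, along which $\varphi_z$ strictly decreases and which ends at a value of at most $76$.

\smallskip
Let $\Lambda_s=\{r\in\R\mid\mathrm{dist}(r,2\mathbb Z)=s\}$. Consecutive points $a<b$ of $\Lambda_s$ are at distance at most $2$ and have an integer midpoint. For $x_i\in[a,b]$ we have $u(t_i,s)=(x_i-a)(b-x_i)$. The path has three parts.

First, for each $i$ with $t_i\neq s$, vary $x_i$ in the interval $[a,b]$ containing it. The median stays equal to $s$, and up to a constant $\varphi_z$ equals
\[
(x_i-z_i)^2+2(x_i-a)(b-x_i).
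\]
This is strictly concave, so it strictly decreases all the way to $a$ or to $b$. If $[a,b]\not\subseteq[0,m]$, the midpoint is $0$ or $m$. In that case, since $z_i\in[0,m]$, the function strictly decreases from the midpoint towards the endpoint inside $[0,m]$. We thus reach a point with $t_1=t_2=t_3=s$.

Second, while $|x_i-z_i|>4$ for some $i$, move $x_i$ towards $z_i$ as far as the next point of $\Lambda_s$. The other two coordinates keep the median equal to $s$. The term $(x_i-z_i)^2$ decreases at rate greater than $4$, and $\psi$ changes at rate at most $4$. After finitely many moves, $t_1=t_2=t_3=s$ and $|x_i-z_i|\leq4$ for all $i$.

Third, the point now lies on a diagonal of a unit lattice cube in $[0,m]^3$. This diagonal is parametrised by $t_1=t_2=t_3=s\in[0,1]$, and on it $\psi=0$ and $|x_i-z_i|\leq5$. Move $s$ towards $z_4/m$ while $|ms-z_4|>1$. The term $(ms-z_4)^2$ decreases at rate greater than $2m\geq32$, and the other terms change at total rate at most $30$. At the end $\varphi_z\leq3\cdot25+1=76$. This proves the claim.

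\smallskip
Let $R=\{(x,z)\in[0,m]^3\times[0,m]^4\mid\varphi_z(x)\leq100\}$. We show that the projection $R\to[0,m]^4$ is lifting. There is a constant $\lambda$ with $|\varphi_z(x)-\varphi_{z'}(x)|\leq \lambda|z-z'|$ for all $x,z,z'$. By cutting a path into finitely many pieces, it suffices to lift a path $z(r)$ with $\lambda|z(r)-z(0)|\leq24$, starting from a given $(x,z(0))\in R$.

Parametrise the path of the claim for $x$ and $z(0)$ by the value $v$ of $\varphi_{z(0)}$, and call it $\beta(v)$. Put $\beta(v)=x$ for $v\geq\varphi_{z(0)}(x)$. Then $\beta$ is defined and continuous on $[76,100]$, with $\beta(100)=x$ and $\varphi_{z(0)}(\beta(v))\leq v$. So
\[
r\mapsto\bigl(\beta(100-\lambda|z(r)-z(0)|),\ z(r)\bigr)
\]
is a path in $R$, and it is the required lift.

The fibre of $R$ over $x$ is the intersection of $[0,m]^4$ with the ball about $j(x)$ of radius $\sqrt{100-\psi(x)}\in[9,10]$. This convex body has in its interior the point of $[1,m-1]^4$ nearest to $j(x)$. That point and the radial function about it depend continuously on $x$. Radial rescaling therefore gives a homeomorphism $[0,m]^3\times I^4\to R$ that preserves $x$. Compose it with the projection and scale by $1/m$. The result is a $10/m$-thin lifting map $X\times I^4\to X\times I$.\qed
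\end{proof}

We now prove the proposition. Put $E_k=X\times I^{4^kN}$ and $\delta_0=1$. Using Lemma~\ref{lem:thin} and uniform continuity, choose successively lifting maps $g_k:E_k\to E_{k-1}$ and numbers $0<\delta_k\leq\delta_{k-1}/2$ such that:
\begin{enumerate}
\item $g_k$ changes the $X$-coordinate by at most $\delta_{k-1}/4$;
\item if two points of $E_k$ have $X$-coordinates within $\delta_k$ of each other, then their images in each of $E_0,\dots,E_{k-1}$ are within $1/k$.
\end{enumerate}
Let $E_\infty$ be the compact space of sequences $(e_k)_{k\geq0}$ with $e_k\in E_k$ and $g_k(e_k)=e_{k-1}$. The projection $E_\infty\to E_0\to I^N$ is lifting, because a path can be lifted successively from $e_0,e_1,e_2,\dots$.

By condition~1, the $X$-coordinates of the $e_k$ converge uniformly to a point $\xi((e_k)_k)$, which is within $\delta_k/2$ of the $X$-coordinate of $e_k$. So $\xi:E_\infty\to X$ is continuous, and it is injective by condition~2. Each $g_k$ is onto, being a lifting map to a path-connected space. Hence every point of $E_k$ occurs in some sequence, and the image of $\xi$ is dense. By compactness, $\xi$ is a homeomorphism. Composing $\xi^{-1}$ with the projection gives the required map $X\to I^N$.\qed

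\subsection{Proof of Lemma~\ref{lem:cover}}\label{apx:cover}

For the first statement, a non-empty open subset of $\R^d$, $d\geq1$, contains a curve $x+(t,t^2,\dots,t^d)$ with $0<t<\varepsilon$. A proper linear subspace contains only finitely many points of this curve, and the curve has $\cont$ points.

For the second we may assume that $K$ is compact and non-empty. We use induction on the dimension $d$ of a subspace $L$ containing $K$. If $d=1$, any member of $\mathcal G$ that meets $K$ contains $L$. Let $d\geq2$, and call a set \emph{small} if countably many proper subspaces of $L$ cover it. If $K$ is small, apply the induction hypothesis to its intersections with these subspaces.

Otherwise, remove from $K$ the union of its small relatively open subsets. This union is itself small, by the Lindel\"of property. What remains is a non-empty compact set $K'$, no non-empty relatively open subset of which lies in a proper subspace of $L$. So $K'$ has no isolated points, and the linearly dependent $d$-tuples form a closed nowhere dense subset of $(K')^d$. By Mycielski's theorem, $K'$ contains $\cont$ vectors any $d$ of which are independent. Since $|\mathcal G|<\cont$, some member of $\mathcal G$ contains $d$ of them. That member contains $L$, and hence $K$.\qed

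\end{document}
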